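# The Memory Cost of Euclidean Second-Moment Factorization: Nearly Tight One-Pass Bounds for Square Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Alada optimizer keeps a rank-one Euclidean fit to a moving average of squared gradients in $m+n$ numbers. This work determines how much memory such a fit needs if it must come with an accuracy guarantee. Call a fit $\delta$-accurate if it achieves a fraction $1-\delta$ of the best possible reduction in squared error. For nonnegative $n\times n$ inputs fixed in advance, and $\delta$ between $1/n$ and a small constant, the optimal memory of a randomized one-pass method is $\min\{n/\delta^2,\ n^{3/2}/\sqrt\delta\}$ bits. For deterministic methods it is $\min\{n/\delta^2,\ n^2\}$ bits. Both statements hold up to factors polylogarithmic in $n$ and the number of iterations. The exponent of $\delta$ therefore changes at $\delta=n^{-1/3}$, which is also where randomization begins to give a polynomial saving. We also give $2\times2$ inputs on which Alada achieves an arbitrarily small fraction of the best reduction.

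**Keywords:** Memory-efficient optimization, rank-one factorization, nonnegative matrices, streaming lower bounds

## I. Introduction

Let $V_1,\dots,V_T$ be entrywise nonnegative $m\times n$ matrices that arrive one at a time. Fix $\beta\in(0,1)$ and set $A_0=0$ and $A_t=\beta A_{t-1}+(1-\beta)V_t$. We study the problem

$$\min_{p\in\mathbb R^m,\ q\in\mathbb R^n}\ \|A-pq^\top\|^2,\qquad A=A_T. \tag{1}$$

When $V_t$ is an entrywise squared gradient, $A$ is the second-moment estimate of Adam [2], and storing it takes $mn$ numbers. Adafactor [3] replaces it by its best rank-one fit in generalized KL divergence. He et al. [1] argue for the Euclidean distance instead. Their method, Alada, updates $p$ and $q$ in turn and stores only these two vectors for the second moment. Their Proposition 1 shows that an update does not increase the distance to the newest input. It does not compare the factors with the solution of (1).

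We ask how strong such a comparison can be for any method with limited memory. Let $\sigma=\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. The best fit lowers the squared error from $\|A\|^2$ to $\|A\|^2-\sigma^2$. We call $(p,q)$ **$\delta$-accurate** if

$$\|A\|^2-\|A-pq^\top\|^2\ \ge\ (1-\delta)\sigma^2. \tag{2}$$

For $m=n$ and inputs fixed in advance, we prove that the following numbers of bits are necessary and, up to polylogarithmic factors in $n$ and $T$, sufficient. Here $\delta_0$ is an absolute constant.

| Accuracy | Randomized | Deterministic |
|---|---|---|
| $n^{-1/3}\le\delta\le\delta_0$ | $n/\delta^2$ | $n/\delta^2$ |
| $n^{-1/2}\le\delta\le n^{-1/3}$ | $n^{3/2}/\sqrt\delta$ | $n/\delta^2$ |
| $n^{-1}\le\delta\le n^{-1/2}$ | $n^{3/2}/\sqrt\delta$ | $n^2$ |

For randomized methods we also determine the dependence on a promised spectral gap. The bound $n^{3/2}/\sqrt\delta$ comes from an inequality for the resolvent of a nonnegative matrix, and a construction over finite fields shows that it is sharp.

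*Notation.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The gap of $A$ is $1-\sigma_2/\sigma_1$. Set $N=m+n$. We view rows and columns as $N$ vertices and entries as edges, with adjacency matrix $\mathbf A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\tilde O$ hides powers of $\log(NT)$.

## II. Preliminaries on factored second moments

The left side of (2) equals $2p^\top Aq-\|p\|^2\|q\|^2$, which we call the *gain*. Optimizing over the scale shows that, for $\delta<1$, a $\delta$-accurate pair has unit directions $u,v$ with

$$u^\top Av\ge(1-\delta)\sigma. \tag{3}$$

Put $W_t=(1-\beta)\beta^{T-t}V_t$. Then $A=\sum_tW_t$, so we may work with plain sums of nonnegative increments.

The best KL fit depends only on the row and column sums of $A$, so Adafactor maintains it exactly [3]. Alada starts from constant vectors and alternates between the updates

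$$p\leftarrow\beta p+(1-\beta)\frac{V_tq}{\|q\|^2+\epsilon},\qquad q\leftarrow\beta q+(1-\beta)\frac{V_t^\top p}{\|p\|^2+\epsilon}.$$

In its practical version, $V_t$ is the square of a bias-corrected momentum. Every nonnegative sequence can arise in this way, because the momentum recursion can be solved for the gradients. These updates admit no guarantee of the form (2).

**Proposition 1.** *For all $\beta\in(0,1)$, $\epsilon>0$ and $K\ge2$, there is a sequence of $2\times2$ inputs such that $A$ has gap at least $1-1/K$ and Alada's gain is at most $2\sigma^2/K^2$.*

*Proof.* Fix $t_1$ with $\beta^{t_1}\le1/2$. Use the input $\operatorname{diag}(1,0)$ for $2k$ steps and then $\operatorname{diag}(1,2K)$ for $t_1$ steps. The first phase multiplies the second coordinates $p_2,q_2$ by $\beta^k$. Each later step multiplies $\max\{p_2,q_2\}$ by at most $1+2K/\epsilon$. Hence the final matrix $U=pq^\top$ has $U_{22}\to0$ as $k\to\infty$.

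The matrix $A$ is diagonal with $A_{11}\le1$ and $K\le A_{22}\le2K$. The gain is at most $A_{11}^2+2A_{22}U_{22}$, which is at most $2$ for large $k$. ∎

The same argument covers Alada's bias-corrected estimate, whose $(2,2)$ entry is at most $U_{22}/(1-\beta)$.

## III. Keeping large entries and sampling small ones

Our randomized method stores the large entries of $A$ and samples the remainder. The split uses the counters of Misra and Gries [4].

A *filter of capacity $k$* holds a nonnegative table and a level $\kappa$, both initially zero. It adds each incoming vector to the table. While at least $k$ entries are positive, it picks $k$ of them by a fixed rule and subtracts their minimum from each. It emits the subtracted vector and adds that minimum to $\kappa$. Thus fewer than $k$ entries remain stored, and the total emitted vector $z$ satisfies

$$\max_l z_l\le\kappa,\qquad \sum_lz_l=k\kappa. \tag{4}$$

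Sampling errors matter most at vertices where the resolvent of $\mathbf A$ has a large diagonal entry. By (4), a row or column that emits anything has many entries of appreciable size. The next lemma says that few such vertices can also have a large resolvent entry. The reason is that many of them must share neighbors, and nonnegativity prevents the resulting couplings from cancelling.

**Lemma 1.** *Let $\mathbf A$ be a symmetric, entrywise nonnegative $N\times N$ matrix with $N\ge2$ and $\|\mathbf A\|_{\rm op}=1$. Let $d\ge1$, and suppose that $\tau_1,\dots,\tau_N\in[0,1/d]$ satisfy*

$$\sum_l\min\{\mathbf A_{jl},\tau_j\}\ge d\tau_j\qquad\text{for all }j. \tag{5}$$

*Then for every $\eta\ge1/d$, the matrix $\Gamma=((1+\eta)I-\mathbf A)^{-1}$ satisfies*

$$\sum_j\tau_j^2\,\Gamma_{jj}\le\frac{CN\log N}{d^2}.$$

The obvious estimate $\Gamma_{jj}\le1/\eta$ gives only $N/(d^2\eta)$. Removing the factor $1/\eta$ produces the regime $n^{3/2}/\sqrt\delta$.

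## IV. Implementation

### A. The sketch

**Algorithm 1** has an integer parameter $d$. It keeps a filter of capacity $d$ for every row and every column, with level $\kappa_j$ at vertex $j$. It also keeps one global filter of capacity $Nd$, with level $\kappa_0$. At iteration $t$ it does the following.

1. Update the row and column sums $r_j$ of $W_1+\dots+W_t$, and set $\Lambda^2=\frac1N\sum_jr_j^2$.
2. Pass $W_t$ through the row filters, their emissions through the column filters, and those emissions through the global filter. Call the final emission $Z_t$.
3. For each positive entry of $Z_t$, create a sample with that position and weight.
4. For each old or new sample, at position $e=\{i,j\}$ with weight $z$, compute
$$w_t(e)=\min\Big\{\kappa_0,\ \kappa_i,\ \kappa_j,\ \frac{\Lambda^2}{dr_i},\ \frac{\Lambda^2}{dr_j}\Big\}.$$
If $z<w_t(e)$, raise the weight to $w_t(e)$ with probability $z/w_t(e)$, and otherwise delete the sample. These choices are independent.
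5. Abort if more than $18Nd+\lceil\log_2(N^3T)\rceil$ samples remain.

At the end, let $\tilde A$ be the sum of all tables and samples. Return its best rank-one approximation $\tilde\sigma uv^\top$.

The last two thresholds in step 4 adapt the sampling probabilities of Braverman et al. [5]. Resampling under a rising threshold is standard; see [6].

### B. Finite precision

Assume $\delta\ge1/N$. We reduce to integer increments of polynomial size. Let $K=100N^2T$. Let $k_t$ be the floor of the base-$K$ logarithm of the largest entry of $W_1,\dots,W_t$, ignoring any initial zero increments.

Copy $k$ of the method receives the increments $\lfloor W_t/K^{k-1}\rfloor$ and is discarded once $k_t>k$. It receives only zeros while $k_t<k-1$. So at most two copies are active, and their inputs are integers below $K^2$. We answer with copy $k_T$.

After rescaling, this copy has received a matrix $A'$ with $0\le A'\le A$ entrywise and

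$$\|A-A'\|_{\rm op}\le NTK^{k_T-1}\le\delta\sigma/100.$$

A $(\delta/2)$-accurate pair for $A'$ has $\|p\|\|q\|\le2\sigma$. Its gain for $A$ is therefore at least

$$\big[(1-\delta/2)(1-\delta/100)^2-\delta/25\big]\sigma^2\ge(1-\delta)\sigma^2.$$

If $A$ has gap at least $\gamma\ge\delta$, then $A'$ has gap at least $\gamma/2$.

On these integer inputs, every number stored by Algorithm 1 is a ratio of $O(\log(NT))$-bit integers. Our upper bounds count all stored bits except the single scale exponent $k_t$.

## V. Memory bounds

As in the definition of memory overhead in [1], we charge only for what is kept between iterations.

**Assumption 1.** The method knows $t$, $T$ and the problem parameters. During iteration $t$ it may read $V_t$ repeatedly and use unlimited scratch memory. Its only information about earlier inputs is a state of at most $S$ bits.

**Assumption 2.** The inputs do not depend on the method's random choices.

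Define

$$D(n,\delta,\gamma)=\min\Big\{\frac1{\delta^2},\ \sqrt{\frac n\delta},\ \frac1{\gamma\delta}\Big\},$$

where the last term is omitted if $\gamma=0$. The proofs of Lemma 1 and of the following theorems are in the appendices.

**Theorem 1 (Lower bound).** *There are absolute constants $c,\delta_0>0$ with the following property. Let $m=n$, $T\ge2$, $1/n\le\delta\le\delta_0$ and $0\le\gamma\le1/4$, and let Assumptions 1 and 2 hold. Suppose a method returns a $\delta$-accurate pair with probability at least $2/3$ whenever $A$ has gap at least $\gamma$. Then*

$$S\ge c\,n\,D(n,\delta,\gamma).$$

**Theorem 2 (Upper bound).** *Let $m,n$ be arbitrary, $1/N\le\delta<1$ and $0\le\gamma\le1$, and let Assumptions 1 and 2 hold. Run Algorithm 1 as in Section IV-B with $d=\lceil C\,D(N,\delta,\gamma)\log^2N\rceil$, for a sufficiently large $C$. It stores $O(Nd+\log T)$ words of $O(\log(NT))$ bits. If $A$ has gap at least $\gamma$, its output is $\delta$-accurate with probability at least $1-N^{-2}$.*

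By padding with zeros, Theorem 1 applies to rectangular matrices with $\min\{m,n\}$ in place of $n$. The two theorems therefore match up to logarithmic factors whenever $m$ and $n$ are comparable. This is the shape that the tensor reshaping rule of [1] aims for.

**Corollary 1 (Linear memory).** *In the setting of Theorem 1, $S\ge cn/\delta$ even when a gap of $1/4$ is promised. In particular, $O(n)$ numbers of fixed precision cannot guarantee an error $\delta$ that tends to zero as $n\to\infty$.*

This follows because $D(n,\delta,\gamma)\ge1/\delta$ throughout the range of Theorem 1.

**Remark (Comparison to Adafactor).** The KL fit needs only the row and column sums, so higher accuracy costs only more digits in $m+n$ numbers. For the Euclidean fit, the memory grows polynomially in $1/\delta$. Still, $\tilde O(m+n)$ bits suffice for any constant accuracy, which Alada does not guarantee.

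Alada and Adafactor both update their factors deterministically. That restriction has a further cost.

**Theorem 3 (Deterministic methods).** *Let $m=n$, $T\ge2$ and $1/n\le\delta\le\delta_0$, and let Assumption 1 hold. Every deterministic method that is $\delta$-accurate on all inputs needs $S\ge cn\min\{\delta^{-2},n\}$. There is such a method with $S=\tilde O(n\min\{\delta^{-2},n\})$.*

**Remark (Impact of randomization).** At $\delta=n^{-1/2}$, a deterministic method needs $\Omega(n^2)$ bits, while Algorithm 1 uses $\tilde O(n^{7/4})$.

**Remark (Use inside an optimizer).** If the factors influence later gradients, Assumption 2 fails and Theorem 2 does not apply. The lower bounds and the deterministic upper bound still do. All our results concern the factorization problem (1). We make no claim about the convergence of an optimizer that uses the factors.

## VI. Related work

The closest upper bounds come from entrywise sparsification [5], [7]. Braverman et al. [5] achieve $\|\tilde A-A\|_{\rm op}\le\delta\sigma$ with a sample count whose leading term is $\delta^{-2}$ times the product of the numerical sparsity and the stable rank. For nonnegative matrices, their distribution gives $\tilde O(N/\delta^2)$ once one observes that $\|\mathbf A1\|^2\le N\sigma^2$. The terms $\delta^{-2}$ and $(\gamma\delta)^{-1}$ in Theorem 2 use a one-pass version of that argument. To our knowledge, the term $\sqrt{n/\delta}$, Lemma 1 and the matching lower bound are new. Steier [8] bounds the change in the adjacency spectral radius under Laplacian sparsification in terms of the maximum degree.

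Linear sketches achieve a squared error within a factor $1+\delta$ of the optimum using $O(N/\delta+\operatorname{poly}(1/\delta))$ words, even for signed inputs [9], [10]. That guarantee is incomparable with (2). It is stronger when $A$ is close to rank one. When $\delta(\|A\|^2-\sigma^2)\ge\sigma^2$, however, it is met by $p=q=0$.

For signed matrices arriving row by row, Price and Xun [11] show that sufficiently accurate recovery of the top singular vector needs quadratic space at a constant spectral ratio. Kacham and Woodruff [12] study random arrival order. A separation between randomized and deterministic streaming space, analogous to ours, is known for approximate minimum cuts [13].

Our proofs use several established ideas. Concentration after conjugating by an inverse square root follows Spielman and Srivastava [14]. Lemma 1 is proved by the flow method for effective resistances. The lower bound uses a graph similar to Füredi's [15] and an encoding of signs similar to the 2-lifts of Bilu and Linial [16]. The deterministic upper bound combines greedy load balancing [17], the sparsifier of Batson, Spielman and Srivastava [18], and the standard merge-and-reduce scheme.

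## VII. Conclusion

For square matrices and $1/n\le\delta\le\delta_0$, we have determined the one-pass memory cost of Euclidean rank-one second-moment factorization up to logarithmic factors. Alada's factors have no worst-case guarantee of the form (2). Polylogarithmically more memory gives any constant accuracy, and smaller errors have a polynomial cost. We leave open the exact cost for very unbalanced shapes and for randomized methods whose outputs influence their inputs.

## Appendix A. Proof of Lemma 1

Let $J=\{j:\tau_j>0\}$. For $j\in J$, normalize $(\min\{\mathbf A_{jl},\tau_j\})_l$ to a probability vector. Delete its entries below $1/(2N)$, which removes at most half of the mass, and normalize again. By (5), the resulting probability vector $(\alpha_{jl})_l$ satisfies

$$\alpha_{jl}\le\frac2d,\qquad \mathbf A_{jl}\ge\frac d2\tau_j\alpha_{jl},\qquad \alpha_{jl}=0\ \text{ or }\ \alpha_{jl}\ge\frac1{2N}.$$

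Choose a strictly positive vector $\pi$ with $\mathbf A\pi\le\pi$, by taking a Perron vector on each connected component. Set $y_j=\frac d2\tau_j\pi_j$ and $c_{kl}=\mathbf A_{kl}\pi_k\pi_l$. Order $J$ by nonincreasing $y_j$, and write $k\preceq j$ if $k\in J$ equals or precedes $j$. Define

$$h_{jl}=\sum_{k\preceq j}\alpha_{kl},\qquad \theta_j=\sum_{l:\,\alpha_{jl}>0}\frac{\alpha_{jl}}{h_{jl}}.$$

Since $\pi_l\ge\sum_{k\preceq j}\mathbf A_{kl}\pi_k\ge y_jh_{jl}$, we have

$$c_{kl}\ge\alpha_{kl}h_{jl}y_j^2\qquad\text{for }k\preceq j. \tag{6}$$

Take any $x\in\mathbb R^N$ and put $f_k=x_k/\pi_k$. Expanding the squares and using $\mathbf A\pi\le\pi$ gives

$$\mathcal E:=\sum_{k,l}c_{kl}(f_k-f_l)^2\le2x^\top(I-\mathbf A)x.$$

Fix $j\in J$. For $\alpha_{jl}>0$ and $k\preceq j$, let $\mu_{lk}=\alpha_{jl}\alpha_{kl}/h_{jl}$. Then $\sum_k\mu_{lk}=\alpha_{jl}$, so

$$f_j=\sum_l\alpha_{jl}(f_j-f_l)+\sum_{l,k}\mu_{lk}(f_l-f_k)+\sum_{l,k}\mu_{lk}f_k.$$

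Call the three sums $F_1,F_2,F_3$, and omit terms with zero coefficients. The Cauchy–Schwarz inequality, (6) and $\alpha_{jl}\le h_{jl}$ give

$$F_1^2\le\mathcal E\sum_l\frac{\alpha_{jl}^2}{c_{jl}}\le\frac{\mathcal E\theta_j}{y_j^2},\qquad F_2^2\le\mathcal E\sum_{l,k}\frac{\mu_{lk}^2}{c_{kl}}\le\frac{\mathcal E}{y_j^2}\sum_l\frac{\alpha_{jl}^2}{h_{jl}^2}\le\frac{\mathcal E\theta_j}{y_j^2}.$$

For $k\preceq j$ we have $\pi_k\ge2y_k\ge2y_j$. Also $\mu_{lk}\le\frac2d\,\alpha_{jl}/h_{jl}$. By Jensen's inequality,

$$F_3^2\le\sum_{l,k}\mu_{lk}f_k^2\le\frac{\theta_j\|x\|^2}{2dy_j^2}.$$

Combining the three bounds and using $\eta\ge1/d$,

$$\frac{d^2}4\tau_j^2x_j^2=y_j^2f_j^2\le3\theta_j\Big(2\mathcal E+\frac{\|x\|^2}{2d}\Big)\le12\,\theta_j\,x^\top\Gamma^{-1}x.$$

Taking $x=\Gamma e_j$ yields $\tau_j^2\Gamma_{jj}\le48\theta_j/d^2$.

For fixed $l$, the numbers $h_{jl}$ are the partial sums of the $\alpha_{jl}$, and the nonzero ones lie in $[1/(2N),N]$. Comparison with an integral gives $\sum_j\alpha_{jl}/h_{jl}\le1+\log(2N^2)$. Summing over $l$ gives $\sum_j\theta_j\le N(1+\log(2N^2))$. ∎

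## Appendix B. Proof of Theorem 1

The first increment stores $d$ random signs in each of $\Omega(n)$ rows. The second forces the output to reveal a constant fraction of the information in any chosen row. For $T>2$, these two increments are preceded by zeros.

**The graph.** Let $n_0\in(n/6,n/3]$ and $d\le n_0$ be powers of two. Put $2^r=\min\{d,n_0/d\}$, and let $L:\mathbb F_d\to\mathbb F_2^r$ be a surjective $\mathbb F_2$-linear map. On two copies of $\mathbb F_d\times\mathbb F_2^r$, join $(x,z)$ to $(y,z')$ when $z+z'=L(xy)$.

This bipartite graph is $d$-regular. Two distinct vertices on the same side have no common neighbor if their first coordinates agree, and have $d/2^r$ otherwise. Disjoint copies give a $d$-regular bipartite graph with $n_0$ vertices per side, in which two vertices have at most $\mu=\max\{1,d^2/n_0\}$ common neighbors.

**The increments.** Call the left vertices *hubs*. Replace each right vertex $j$ by two *leaves* $j^+,j^-$. Give each edge $(l,j)$ an independent uniform sign $s_{lj}$, and join hub $l$ to leaf $j^{s_{lj}}$. Let $W_1$ be the symmetric adjacency matrix of this graph, padded to size $n\times n$. All degrees are at most $d$, so $\|W_1\|_{\rm op}\le d$.

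Fix a hub $i$. Let $\mathcal N$ be its neighborhood in the original graph and let $s_i=(s_{ij})_{j\in\mathcal N}$. Let $P$ project onto the coordinates of $i$ and of the $2d$ leaves $j^\pm$ with $j\in\mathcal N$, and put $Q=I-P$. Let $w$ be the positive unit vector that is uniform on these leaves, and let $\psi=(e_i+w)/\sqrt2$. For a large absolute constant $K$, define

$$a=\sqrt d+1+\mu\le3d,\qquad \lambda=3Kd,\qquad b=\max\{Ka,4\gamma\lambda\}\le\lambda,$$

$$W_2=\lambda P+b(e_iw^\top+we_i^\top).$$

The matrix $W_2$ is entrywise nonnegative and positive semidefinite, and it does not depend on the signs.

Take $d$ to be the largest power of two not exceeding $c_1D(n,\delta,\gamma)$. Then

$$\delta\sqrt d\le\sqrt{c_1},\qquad \delta d^2/n_0\le6c_1^2,\qquad \delta\gamma d\le c_1,\qquad \frac{c_1}{2\delta_0}\le d\le c_1n.$$

By choosing $c_1$ small in terms of $K$, and then $\delta_0$ small, we ensure that $32\le d\le n_0$ and

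$$\delta b\le\frac1{4608K}. \tag{7}$$

**The spectrum.** The matrix $PW_1P$ is a star with $d$ edges and has norm $\sqrt d$. The Gram matrix of the columns of $QW_1P$ has row sums at most $d+d\mu$, by the bound on common neighbors. Hence $\|QW_1P\|_{\rm op}^2\le d(1+\mu)$, and $W_1\preceq aP+2dQ$. For $A=W_1+W_2$ this gives

$$-dI\preceq A\preceq(\lambda+a)P+b\psi\psi^\top+2dQ.$$

Also $\psi^\top A\psi\ge\lambda+b$. Therefore $\lambda+b\le\sigma\le\lambda+b+a\le9Kd$ and $\sigma_2\le\lambda+a$. The gap is at least $(b-a)/(\lambda+b)\ge b/(4\lambda)\ge\gamma$, so the promise holds. The positive semidefinite matrix $R=\sigma I-A$ satisfies

$$R\succeq\frac b2(I-\psi\psi^\top)-a\psi\psi^\top. \tag{8}$$

**Decoding.** Suppose the output is $\delta$-accurate, with unit directions $u,v$. Put $x_\pm=(u\pm v)/2$, so that $\|x_+\|^2+\|x_-\|^2=1$. By (3),

$$x_+^\top Rx_++x_-^\top(\sigma I+A)x_-=\sigma-u^\top Av\le\delta\sigma.$$

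Thus $\|x_-\|^2\le2\delta\le1/2$, and $x=x_+/\|x_+\|$ satisfies $x^\top Rx\le2\delta\sigma$.

By (7), $8b\delta\sigma\le d/64$, and in particular $2\delta\sigma\le d/b\le a$. Then (8) gives $1-\langle x,\psi\rangle^2\le4/K$. For large $K$ it follows that

$$|x_i|\ge\tfrac12,\qquad \|Qx\|\le2/\sqrt K.$$

Let $B$ have the rows $(e_{j^+}-e_{j^-})^\top/\sqrt2$ for $j\in\mathcal N$. Put $y=Bx$ and $g=\sigma-\lambda\le2b$. Let $\Sigma$ be the $n\times d$ matrix with entries $s_{lj}$ at edges with $l\ne i$ and $j\in\mathcal N$, and zeros elsewhere. Since $BW_2=\lambda B$ and $BW_1B^\top=0$,

$$BRB^\top=gI,\qquad \sqrt2\,BRx=\sqrt2\,gy-x_is_i-\Sigma^\top Qx.$$

The first identity and $R\succeq0$ give $\|BRx\|^2\le g\,x^\top Rx\le4b\delta\sigma$. Hence

$$\|\sqrt2\,gy-x_is_i\|\le\frac{2\|\Sigma\|_{\rm op}}{\sqrt K}+\frac{\sqrt d}8. \tag{9}$$

Latała's theorem [19] states that a matrix $X$ with independent centered entries satisfies

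$$\mathbb E\|X\|_{\rm op}\le C\Big[\max_l\Big(\sum_j\mathbb EX_{lj}^2\Big)^{1/2}+\max_j\Big(\sum_l\mathbb EX_{lj}^2\Big)^{1/2}+\Big(\sum_{l,j}\mathbb EX_{lj}^4\Big)^{1/4}\Big].$$

The matrix $\Sigma$ has at most $d$ nonzero entries in each row and column, and at most $d^2$ in total. So $\mathbb E\|\Sigma\|_{\rm op}\le C\sqrt d$. For large $K$, Markov's inequality makes the right side of (9) at most $\sqrt d/4$ with probability at least $5/6$.

Consequently, with probability at least $1/2$, the vector $s_i$ lies within distance $\sqrt d/2$ of the span of $y$. This implies

$$y\ne0\quad\text{and}\quad|\langle y,s_i\rangle|\ge\tfrac{\sqrt3}2\sqrt d\,\|y\|. \tag{10}$$

We set $y=0$ whenever the output does not define it.

**Information.** If $y$ and $s_i$ were independent, Hoeffding's inequality would bound the probability of (10) by $2e^{-3d/8}$. The data processing inequality for this event gives, in nats,

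$$I(s_i;y)\ge\tfrac12\big(\tfrac{3d}8-\log2\big)-\log2\ge\tfrac d8.$$

Let $\Pi$ be the state after the first increment and let $\xi$ be all of the method's randomness. For every choice of $i$, the vector $y$ is a function of $(\Pi,\xi)$. The vectors $s_i$ are independent of one another and of $\xi$. Therefore

$$S\log2\ge I(s;\Pi,\xi)\ge\sum_iI(s_i;\Pi,\xi)\ge\frac{n_0d}8\ge c\,nD(n,\delta,\gamma).\qquad∎$$

## Appendix C. Proof of Theorem 2

By Section IV-B, it suffices to prove $(\delta/2)$-accuracy for the matrix received by the answering copy. We again call it $A$, and normalize so that $\sigma=1$. Put $\eta=\delta/10$ and $Z=\sum_tZ_t$. The choice of $d$ and $\delta\ge1/N$ ensure that $d\eta\ge C\log^2N$.

**The samples.** All filters and thresholds are deterministic. Consider a sample created at position $e$ and time $t$ with weight $z$, and let $\omega=\max_{t\le s\le T}w_s(e)$. Ignoring step 5, its final weight is $\max\{z,\omega\}$ with probability $z/\max\{z,\omega\}$, and zero otherwise. These weights are independent. Each has mean $z$, variance at most $z\omega$, and deviation from its mean at most $\omega$. In particular, $\mathbb E\tilde A=A$.

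By (4), $\sum_eZ_e=Nd\kappa_0$ and $\sum_{e\ni j}Z_e\le\min\{d\kappa_j,r_j\}$. So the expected number of final samples is at most

$$\sum_{e:Z_e>0}Z_e\Big[\frac1{\kappa_0}+\sum_{j\in e}\Big(\frac1{\kappa_j}+\frac{dr_j}{\Lambda^2}\Big)\Big]\le3Nd.$$

The same bound holds at every earlier time. A sum of independent indicators exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. Hence step 5 aborts with probability at most $N^{-3}$. The filters hold fewer than $2Nd$ entries, which proves the memory bound.

**The variances.** The entries of $A$ sum to at most $N$, so $\kappa_0\le1/d$. Set $\tau_j=\min\{\kappa_j,\kappa_0\}$, using the final levels. By (4), inequality (5) holds with $\kappa_j$ in place of $\tau_j$. It remains true when that value is decreased, so Lemma 1 applies.

Let $v_{ij}$ be the variance of the entry of $\tilde A$ at $e=\{i,j\}$. Every sample there has $\omega\le\tau_j$, and $Z_e\le\tau_j$. Therefore

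$$v_{ij}\le\tau_j^2. \tag{11}$$

Partial sums of nonnegative increments have operator norm at most $1$, so $\Lambda^2\le1$ at all times. A sample created at time $t$ at vertex $i$ thus has $\omega\le1/(d\max\{1,r_i(t)\})$. The mass of $Z_1+\dots+Z_t$ at $i$ is at most $r_i(t)\le\sqrt N$. Hence

$$\sum_jv_{ij}\le\frac1d\int_0^{\sqrt N}\frac{dx}{\max\{1,x\}}\le\frac{C\log N}d. \tag{12}$$

We use the matrix Bernstein inequality [20]. If $Y_s$ are independent, centered, symmetric $N\times N$ matrices with $\|Y_s\|_{\rm op}\le b$ and $\|\sum_s\mathbb EY_s^2\|_{\rm op}\le\nu$, then

$$\Pr\Big(\Big\|\sum_sY_s\Big\|_{\rm op}\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2\nu+2bx/3}\Big).$$

Write $\Delta=\tilde{\mathbf A}-\mathbf A$. It is a sum of independent centered multiples of the matrices $E_e=e_ie_j^\top+e_je_i^\top$. The vector $x=(u,v)/\sqrt2$ is a top unit eigenvector of $\tilde{\mathbf A}$, and the gain of the output is

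$$1-(1-\tilde\sigma)^2-2\tilde\sigma\,(1-x^\top\mathbf Ax). \tag{13}$$

**The first two terms of $D$.** Suppose one of them attains the minimum. Let $R=(1+\eta)I-\mathbf A$ and $\Gamma=R^{-1}$. We apply Bernstein's inequality to $\Gamma^{1/2}\Delta\Gamma^{1/2}$, with $b=1/(d\eta)$. Since $\Gamma\succeq0$,

$$E_e\Gamma E_e\preceq2\Gamma_{jj}e_ie_i^\top+2\Gamma_{ii}e_je_j^\top.$$

So we may take

$$\nu=\frac2\eta\max_i\sum_jv_{ij}\Gamma_{jj}\le C\log N\cdot\min\Big\{\frac1{d\eta^2},\ \frac N{d^2\eta}\Big\}.$$

The first bound uses (12) and $\Gamma_{jj}\le1/\eta$. The second uses (11) and Lemma 1. Our choice of $d$ makes both $b$ and $\nu$ at most $c/\log N$. With probability at least $1-N^{-3}$, it follows that

$$-\tfrac12R\preceq\Delta\preceq\tfrac12R.$$

Testing $\tilde{\mathbf A}$ at a top eigenvector of $\mathbf A$ gives $\tilde\sigma\ge1-\eta/2$. Testing at $x$ gives

$$\tilde\sigma\le1+\eta-\tfrac12x^\top Rx\le1+\eta/2.$$

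Hence $x^\top Rx\le3\eta$, that is, $1-x^\top\mathbf Ax\le2\eta$. By (13), the gain is at least $1-5\eta=1-\delta/2$.

**The gap term.** In the remaining case $\gamma\ge\delta$, so the rounded matrix has gap at least $\gamma'=\gamma/2$. Apply Bernstein's inequality to $\Delta$ itself, using (12) and $b=1/d$. With probability at least $1-N^{-3}$,

$$\zeta:=\|\Delta\|_{\rm op}\le\frac{C\log N}{\sqrt d}\le\frac{\sqrt{\gamma'\eta}}4.$$

Let $x_*$ be the top unit eigenvector of $\mathbf A$, and let $s$ be the sine of its angle with $x$. Then

$$\gamma's^2\le1-x^\top\mathbf Ax\le x^\top\Delta x-x_*^\top\Delta x_*\le2\zeta s.$$

Thus $1-x^\top\mathbf Ax\le4\zeta^2/\gamma'\le\eta/4$. Since $|1-\tilde\sigma|\le\zeta$, the gain (13) is at least $1-\eta$. ∎

## Appendix D. Proof of Theorem 3

**Lower bound.** Let $k=\lfloor c_2\min\{\delta^{-2},n\}\rfloor$ for a small constant $c_2$, and let $\ell=\lfloor(n-1)/k\rfloor$. For small $\delta_0$ we have $k\ge1$. Let the first increment range over all $0/1$ matrices supported on $\ell$ fixed diagonal blocks of size $k\times k$ that avoid index $n$.

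Suppose $S\le\ell k^2/6$. A Hamming ball of radius $\ell k^2/4$ contains at most $2^{0.82\ell k^2}$ of these matrices. So two of them lead to the same state and have corresponding blocks $E,E'$ that differ in at least $k^2/4$ entries.

Let $F=E'-E$, and let $n_i$ count the nonzero entries in row $i$. For a uniform sign vector $y$, Khintchine's inequality gives

$$\mathbb E\|Fy\|_1\ge\sum_i\sqrt{n_i/3}\ge\sum_i\frac{n_i}{\sqrt{3k}}\ge\frac{k^{3/2}}7.$$

So $x^\top Fy\ge k^{3/2}/7$ for some sign vectors $x,y$. Every sign vector is a difference of two vectors in $\{1,2\}^k$. After possibly exchanging $E$ and $E'$, there are therefore $a,b\in\{1,2\}^k$ with $a^\top Fb\ge k^{3/2}/28$.

Put $\lambda=\|a\|\|b\|\in[k,4k]$ and $h=\sqrt k/224$. Let the second increment be $ab^\top-E\ge0$ on this block and $\lambda+h$ at position $(n,n)$. On the first $n-1$ indices, the final matrix has operator norm $\lambda$ for the input containing $E$. For the other input, that norm is some $\sigma'\in[\lambda+2h,5k]$.

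The method returns the same unit directions $u,v$ on both inputs. With $z=|u_nv_n|$, inequality (3) and Cauchy–Schwarz give

$$\lambda(1-z)+(\lambda+h)z\ge(1-\delta)(\lambda+h),\qquad \sigma'(1-z)+(\lambda+h)z\ge(1-\delta)\sigma'.$$

Thus $h(1-z)\le5k\delta$ and $hz\le5k\delta$. Adding them gives $1\le2240\,\delta\sqrt k$, which is false for small $c_2$. Hence $S>\ell k^2/6\ge cnk$.

**Upper bound.** By Section IV-B, we may assume integer increments of polynomial size with $\sigma\ge1$, and aim for accuracy $\delta/2$. Storing $A$ takes $\tilde O(n^2)$ bits, so it remains to achieve $\tilde O(N/\delta^2)$.

Process the positive entries of the increments one at a time. For an entry $z$ in row $i$ and column $j$, choose a power of two $\rho\in[1/(4\sqrt N),4\sqrt N]$ and form the rank-one positive semidefinite term

$$z\big(\rho\,e_ie_i^\top+\rho^{-1}e_je_j^\top+e_ie_j^\top+e_je_i^\top\big).$$

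The terms sum to $\mathbf A+\operatorname{diag}(g)$, where $g$ is a vector of loads that we store. Choose each $\rho$ greedily to minimize the resulting $\|g\|_k$, where now $k=\lceil\log_2N\rceil$.

For comparison, let $\pi=(2\sigma I-\mathbf A)^{-1}1$. Its entries lie in $[1/(2\sigma),\sqrt N/\sigma]$, and $\mathbf A\pi\le2\sigma\pi$. Choosing $\rho$ within a factor of two of $\pi_j/\pi_i$ would give load increments $o_s$ whose sum $g^*$ has entries at most $4\sigma$. As in [17], the greedy choice and coordinatewise convexity show that the final load satisfies

$$\|g\|_k^k\le\sum_s\big(\|g+o_s\|_k^k-\|g\|_k^k\big)\le\|g+g^*\|_k^k-\|g\|_k^k.$$

Hence $(2^{1/k}-1)\|g\|_k\le\|g^*\|_k\le8\sigma$, and $\|\mathbf A+\operatorname{diag}(g)\|_{\rm op}\le C\sigma\log N$.

By [18], any sum $M$ of rank-one positive semidefinite $N\times N$ matrices can be deterministically reweighted to a sum $M'$ of $O(N/\zeta^2)$ of its terms with $(1-\zeta)M\preceq M'\preceq(1+\zeta)M$, for any $\zeta\in(0,1)$. Collect the terms in batches of this size. Whenever two batches have the same level, merge them and reduce the result to one batch of the next level. There are $L=O(\log(NT))$ levels.

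With $\zeta=c\delta/(L\log N)$, we store $\tilde O(N/\delta^2)$ terms, and their sum is within $\delta\sigma/20$ of $\mathbf A+\operatorname{diag}(g)$ in operator norm. There are only polynomially many reductions. Rounding weights to multiples of $(NT)^{-C}$ after each one therefore adds at most another $\delta\sigma/20$, and each term then takes $O(\log(NT))$ bits.

The off-diagonal block $\tilde A$ of the stored sum satisfies $\|\tilde A-A\|_{\rm op}\le\delta\sigma/10$. Its best rank-one approximation has gain at least $\tilde\sigma(\tilde\sigma-\delta\sigma/5)\ge(1-\delta/2)\sigma^2$. ∎
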